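# On the global convergence of superquadratic methods with least-norm steps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Superquadratic method, Least-norm step, Generally convergent algorithms, Attracting cycles.

**2020 AMS:** 65H04, 37F10, 65K10

## Abstract

The modified superquadratic method solves a quadratic model of an equation and moves by a solution of nearly least norm. We ask whether some method of this kind converges from almost every starting point. Let $p$ be a monic complex polynomial of degree $d$ in one variable. We allow models $Ah^2+Bh+C=0$, where $A,B,C$ are fixed polynomials in the current point and the coefficients of $p$, and we take the step of least modulus. For linear models and $d\ge4$, the answer is negative by a theorem of McMullen.

For every $d\ge 2$ we construct a quadratic model that converges superquadratically from almost every starting point whenever the zeros of $p$ are simple and lie in the closed unit disc. We then show that the bound on the zeros cannot be dropped in high degree. If $d\ge2304$, every quadratic model that is locally contracting at the zeros has an attracting cycle of period three for a nonempty open set of polynomials.

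## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $f:X\to Y$ be twice Fréchet differentiable, and let $\mathcal F:X\rightrightarrows Y$ have closed graph. Consider the generalized equation
$$0\in f(x)+\mathcal F(x).\tag{1.1}$$
Dontchev [4] treated (1.1) by linearizing $f$. Geoffroy and Piétrus [6] kept the second-order term and took the step from
$$\mathcal D(x)=\{h: 0\in f(x)+\nabla f(x)h+\tfrac12\nabla^2f(x)h^2+\mathcal F(x+h)\}.$$
This set usually has several elements. Rashid and Ali [14] chose among them by length.

---
**Algorithm 1** (The modified superquadratic method [14])

- Step 0. Fix $\eta\ge1$ and $x_0$, and let $k=0$.
- Step 1. Take $h_k\in\mathcal D(x_k)$ with $\|h_k\|\le\eta\operatorname{dist}(0,\mathcal D(x_k))$.
- Step 2. Let $x_{k+1}=x_k+h_k$, increase $k$ and return to Step 1.
---

For $\eta>1$, under Lipschitz-like, Hölder and continuity hypotheses, they obtained superquadratic convergence of every generated sequence that starts close enough to a solution. In computation such a starting point is rarely known. Can a quadratic model with the least-norm rule do without it?

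The basic test case is $X=Y=\mathbb C$, $\mathcal F=\{0\}$ and $f=p$, a monic polynomial of degree $d$. Here Algorithm 1 with $\eta=1$ is the Euler–Cauchy method, and it is easily defeated. For $d\ge8$, interpolation gives a $p$ with $p(0)=p(1)=p'(1)=-p'(0)=1$ and with $p''=p'''=0$ at $0$ and $1$. Then $\{0,1\}$ is an attracting cycle. This argument says nothing about models that use all the coefficients of $p$. We therefore let $A,B,C$ be polynomials in $z$ and these coefficients, and put
$$\mathcal D_p(z)=\{h\in\mathbb C: A(p,z)h^2+B(p,z)h+C(p,z)=0\}.$$

---
**Algorithm 2** (The least-norm quadratic method)

- Step 0. Fix $z_0\in\mathbb C$, and let $k=0$.
- Step 1. Take $h_k\in\mathcal D_p(z_k)$ of least modulus.
- Step 2. Let $z_{k+1}=z_k+h_k$, increase $k$ and return to Step 1.
---

This class contains the Euler–Cauchy method, Laguerre's method and, with $A=0$, every rational iteration.

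Smale [17] asked whether a rational iteration can be *generally convergent*, that is, find a zero for almost all pairs $(p,z_0)$. McMullen [11] proved that this is possible for $d\le3$ and impossible for $d\ge4$. In [12] he traced the failure to the braiding of the zeros, which already occurs inside the unit disc. Shub and Smale [16] obtained generally convergent methods by admitting complex conjugation, and Doyle and McMullen [5] studied towers of rational iterations. Two classical simultaneous root finders were recently shown not to be generally convergent [7, 15].

Algorithm 2 is not covered by these results. It uses no conjugation, but its iteration map is in general discontinuous, so the normal-family arguments behind [11, 12] do not apply. We know of no earlier theorem on the whole class.

Our aim is to answer Smale's question for Algorithm 2. The answer depends on whether the zeros are bounded.

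- For polynomials with simple zeros in the closed unit disc, a suitable model converges almost everywhere, in every degree (Theorem 3.3). One comparison of two step lengths per iteration thus overcomes the braiding obstruction.
- On the space of all monic polynomials of degree $d\ge2304$, no locally contracting model is generally convergent (Theorem 3.6). For locally contracting methods in these degrees, this extends McMullen's theorem to iterations with a square root and a choice of branch.

The first proof combines a Lattès map [13] with a growth estimate of the kind used for billiards [2]. The second uses limits of degenerating rational maps [3, 9] and Baker's way of producing repelling cycles from Ahlfors islands [1]. For rational maps, degenerations have been used to study multipliers and McMullen's rigidity theorem in [8, 10]. The new difficulty here is to control the rejected root of the model, and Lemma 3.2 does this.

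Section 2 contains definitions and three facts from complex analysis. Section 3 contains the two theorems, and Section 4 sums up and states what remains open.

## 2. Preliminary results

Discs are open, and $\mathbb B(x,r)$ is the disc with centre $x$ and radius $r$. Let $\mathcal P_d\cong\mathbb C^d$ be the space of monic polynomials of degree $d\ge2$. Let $\mathcal B_d$ consist of those whose zeros are simple and lie in the closed unit disc.

If $(A,B,C)\neq0$, the model has two roots in the sphere $\widehat{\mathbb C}$. They have equal modulus exactly when $B^2=tAC$ for some $t\in[0,4]$. We call this a *tie*.

**Definition 2.1.** A *scheme* is a triple of polynomials $A,B,C$ on $\mathcal P_d\times\mathbb C$ that have no common factor and do not give a tie at every point. Away from ties, $T_p(z)=z+h$, where $h$ is the root of smaller modulus.

Ties form a closed, nowhere dense set. A model that always has a double root is replaced by the corresponding linear model.

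**Definition 2.2.** A scheme is *locally contracting* if there is a nonempty open set $\mathcal U\subset\mathcal P_d$ with the following property. For each $p\in\mathcal U$ and each zero $r$ of $p$ there is $\theta<1$ such that, for all $z$ near $r$, the set $\mathcal D_p(z)$ is nonempty and its elements $h$ of least modulus satisfy
$$|z+h-r|\le\theta|z-r|.$$

The methods of Newton, Euler–Cauchy and Laguerre have this property.

**Lemma 2.3.** *If $S$ is holomorphic on $\mathbb B(x,r)$ and $|S'|\ge\Lambda>0$, then its local inverse at $S(x)$ extends to a map $\mathbb B(S(x),\Lambda r)\to\mathbb B(x,r)$.*

*Proof.* The inverse is $\Lambda^{-1}$-Lipschitz on every disc about $S(x)$ to which it extends. If the radius is less than $\Lambda r$, its values stay in a compact subset of $\mathbb B(x,r)$, so it extends further. □

The next lemma is an elementary case of the Ahlfors islands theorem.

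**Lemma 2.4.** *Let $w$ be a proper holomorphic map from a nonempty open subset of $\mathbb C$ to a disc $\Delta$. Among any four pairwise disjoint discs in $\Delta$, there is one on which $w$ has a holomorphic right inverse.*

*Proof.* Restrict $w$ to a component, on which it has degree $k$. This component has $b\le k$ ends, so by the Riemann–Hurwitz formula $w$ has $k+b-2\le2k-2$ critical points there.

Suppose a disc admits no right inverse. Each component of its preimage has a degree $j\ge2$ and contains at least $j-1\ge j/2$ critical points. The preimage therefore contains at least $k/2$ critical points, and four such discs would require $2k$. □

Let $\mathbb P$ be the space of unordered pairs in $\widehat{\mathbb C}$. Through the coefficients of a quadratic, it is the projective plane. The pairs containing $a$ form a line $\mathcal L_a$.

Fix a nonprincipal ultrafilter on $\mathbb N$. In Lemmas 2.5 and 3.2 and in Theorem 3.6, limits in $n$ and the words "almost all $n$" refer to it.

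Let $F_n:\mathbb C\to\mathbb C^3\setminus\{0\}$ be polynomial maps of degree at most $D$, and let $\phi_n=[F_n]:\mathbb C\to\mathbb P$. A *frame* $\alpha$ is a sequence of maps $\alpha_n(\zeta)=z_n+s_n\zeta$ with $s_n>0$. Divided by the largest norm of a coefficient, $F_n\circ\alpha_n$ tends to a polynomial map $F^\alpha\ne0$. The map $\phi^\alpha=[F^\alpha]$ extends holomorphically to $\widehat{\mathbb C}$, and $\phi_n\circ\alpha_n\to\phi^\alpha$ locally uniformly in $\mathbb C$ away from the zeros of $F^\alpha$.

We call $\alpha$ *active* if $\phi^\alpha$ is nonconstant. Frames $\alpha,\beta$ are *equivalent* if $\alpha_n^{-1}\beta_n$ tends to a nonconstant affine map. In that case $\phi^\alpha$ and $\phi^\beta$ have the same image. We write $\beta\prec\alpha$ if $\alpha_n^{-1}\beta_n$ tends to a finite constant, and $\beta\preceq\alpha$ if $\beta\prec\alpha$ or $\beta=\alpha$. The relation $\prec$ is transitive.

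**Lemma 2.5.**

*(i) There are at most $D$ pairwise inequivalent active frames.*

*(ii) If $(\zeta_n)$ is bounded, then $y=\lim\phi_n(\alpha_n(\zeta_n))$ lies in the image of $\phi^\alpha$, or in the image of $\phi^\beta$ for some active $\beta\prec\alpha$.*

*Proof.* (i) Take $k$ pairwise inequivalent active frames. In each of them, say $\alpha$, mark $\infty$, the zeros of $F^\alpha$, and the constants $\lim\alpha_n^{-1}\beta_n$ for those of the $k$ frames with $\beta\prec\alpha$. Choose a line in $\mathbb P$ that misses the images of all marked points. Each $\phi^\alpha$ meets this line at an unmarked point. By Hurwitz's theorem, these meetings give $k$ intersections of $\phi_n$ with the line, and the marking makes them distinct. Hence $k\le D$.

(ii) We may recentre $\alpha$ at $z_n=\alpha_n(\zeta_n)$. Write $F_n(z_n+h)=\sum_i v_{in}h^i$, and let $j$ be the order of vanishing of $F^\alpha$ at $0$. Then $\phi^\alpha(0)=\lim[v_{jn}]$, which equals $y$ if $j=0$.

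If $j>0$, let $\beta$ have centre $z_n$ and scale
$$s_n'=\max_{i<j}\bigl(|v_{in}|/|v_{jn}|\bigr)^{1/(j-i)}.$$
Then $s'_n/s_n\to0$. Also $F^\beta$ has degree $j$ and vanishes at $0$ to an order less than $j$. In particular $\phi^\beta(\infty)=\phi^\alpha(0)$.

Repeating this gives a finite chain of frames that ends with order $0$, hence with the value $y$ at $0$. The last active frame in the chain, or $\alpha$ if there is none, also takes the value $y$ at $0$. □

We shall use three standard facts from algebraic geometry. Images of constructible sets are constructible. A Zariski dense constructible subset of an irreducible complex variety is dense in the usual topology. A nonconstant regular function on such a variety is an open map.

If $K\subset\mathbb C$ is algebraically closed, the *locus* of a point $u$ over $K$ is the smallest variety defined over $K$ that contains $u$. It is irreducible, its dimension is the transcendence degree of $u$ over $K$, and $u$ is called *generic* in it.

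## 3. Convergence analysis of the least-norm quadratic method

Each of our two theorems rests on one lemma. The first lemma says that a strongly expanding, piecewise holomorphic map sends almost every point into a given trap.

**Lemma 3.1.** *For every $C_0\ge1$ there is $\Lambda>1$ with the following property. Let $\Gamma\subset\mathbb C$ be closed, with*
$$\operatorname{area}\{y\in\mathbb B(x,r):\operatorname{dist}(y,\Gamma)<t\}\le C_0tr\qquad(x\in\mathbb C,\ 0<t\le r\le1).\tag{3.1}$$
*Let $\mathcal K\neq\emptyset$ be open with $\partial\mathcal K\subset\Gamma$, and let $S$ be holomorphic on $\mathbb C\setminus(\Gamma\cup\mathcal K)$ with $|S'|\ge\Lambda$. Suppose that the set $G$ of points whose orbits reach $\mathcal K$ is $\mathbb Z[i]$-periodic. Then $G$ is open and has full measure.*

*Proof.* Clearly $G$ is open. We first show that it is dense. Let $s$ be the supremum of the radii of discs that miss $G$. Periodicity gives $s<1$.

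If $s>0$, take a disc $\mathbb B(x,2r)$ that misses $G$ and has $r>s/4$. By (3.1) it contains a disc of radius $r/C_0$ that misses $\Gamma$. The image of this smaller disc misses $G$, and by Lemma 2.3 it contains a disc of radius $\Lambda r/C_0$. For $\Lambda\ge4C_0$ this contradicts the definition of $s$.

Now fix a disc $D_0$, and let $D_n\subset D_0$ be the open set on which $S^n$ is defined. For $x\in D_n$, let $r_n(x)$ be the largest $r\le1$ such that the inverse branch of $S^n$ through $x$ maps $\mathbb B(S^nx,r)$ into $D_n$. Put
$$m_n(x)=\min\{r_n(x),\operatorname{dist}(S^nx,\Gamma)\},\qquad I_n=\int_{D_n}r_n^{-1/2}.$$
Then $I_0<\infty$, and Lemma 2.3 gives $r_{n+1}\ge\min\{1,\Lambda m_n\}$ on $D_{n+1}$.

Give each component of $D_n$ the path metric pulled back by $S^n$. In this metric $r_n$ is $1$-Lipschitz. By Vitali's covering lemma there are points $x_j$ such that the balls of radii $r_n(x_j)/10$ about them are disjoint, while the balls of radii $r_n(x_j)/2$ cover $D_n$. On each larger ball, $|(S^n)'|$ varies by at most an absolute factor, by Koebe's distortion theorem. Moreover, (3.1) bounds the integral of $\operatorname{dist}(\cdot,\Gamma)^{-1/2}$ over a disc of radius $r\le1$ by a constant times $r^{3/2}$.

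Comparing each larger ball with the smaller one and summing, we get $\int_{D_n}m_n^{-1/2}\le C_1I_n$, where $C_1$ depends only on $C_0$. Thus
$$I_{n+1}\le\operatorname{area}(D_0)+C_1\Lambda^{-1/2}I_n.$$
For $\Lambda\ge4C_1^2$ the sequence $(I_n)$ is bounded.

Let $X=\bigcap_nD_n$, which is disjoint from $G$. By Fatou's lemma, for almost every $x\in X$ there is $\sigma>0$ with $r_n(x)>2\sigma$ infinitely often. Since $G$ is open, dense and periodic, it fills a definite proportion of every disc of radius $\sigma$. Pull back the discs $\mathbb B(S^nx,\sigma)$ for these $n$. They shrink to $x$ with bounded distortion, so $x$ is not a density point of $X$. Hence $X$ is a null set.

The points whose orbits meet $\Gamma$ also form a null set. All other points of $D_0$ lie in $G$. □

The second lemma concerns a sequence $\phi_n$ as in Section 2. It turns approximate values into exact inverse branches while keeping track of the other root.

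**Lemma 3.2.** *Let $\alpha$ be a frame and let $J\subset\mathbb C$ be finite. Suppose that for each $a\in J$ there are $b_a\in\widehat{\mathbb C}\setminus\{a\}$ and $\zeta_n\to a$ with $\phi_n(\alpha_n(\zeta_n))\to\{a,b_a\}$.*

*Then there are a frame $\beta\preceq\alpha$, a set $J'\subset J$ with $|J\setminus J'|\le2$, points $c_a\ne a$ and pairwise disjoint discs $W_a$ $(a\in J')$ such that the following hold.*

*(a) Either $c_a=b_a$ for all $a\in J'$, or all the $c_a$ equal one point $c\in J\setminus J'$ and $\phi^\beta$ has image $\mathcal L_c$.*

*(b) Let $a\in J'$, and let $\gamma$ be a frame that tends to the constant $a$. In any finite family of pairwise disjoint discs, all but at most three discs $W$ admit, for almost all $n$, holomorphic maps $g_n:W\to W_a$ and $c_n:W\to\widehat{\mathbb C}$ with*
$$\phi_n\circ\beta_n\circ g_n=\{\gamma_n,c_n\}.$$
*Uniformly on $W$, the maps $g_n$ tend to the centre of $W_a$, and $c_n\to c_a$.*

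*Proof.* Call a frame $\beta\preceq\alpha$ *linear* if the image of $\phi^\beta$ is $\mathcal L_c$ for some $c\in J$.

If there is no linear frame, put $\beta=\alpha$, $c_a=b_a$ and $\zeta_a=a$. Discard those $a$ for which $\phi^\alpha\equiv\{a,b_a\}$. There are at most two of them.

Otherwise Lemma 2.5(i) gives a linear frame $\beta$ that is minimal for $\prec$ among linear frames. Then $\phi^\beta=\{c,R\}$, where $R$ is a nonconstant rational function. Discard $c$ and $R(\infty)$. For each remaining $a$, put $c_a=c$ and choose $\zeta_a\in\mathbb C$ with $R(\zeta_a)=a$.

In both cases (a) holds and the points $\zeta_a$ are distinct. For $a\in J'$ put $y_a=\{a,c_a\}$. Choose disjoint discs $W_a$ centred at $\zeta_a$ such that
$$F^\beta\neq0\quad\text{and}\quad\phi^\beta\ne y_a\qquad\text{on }\overline{W_a}\setminus\{\zeta_a\}.\tag{3.2}$$

Let $E$ be the union of the image of $\phi^\beta$ and the images belonging to the active frames that precede $\beta$. By Lemma 2.5(i), $E$ consists of finitely many irreducible curves and possibly one point. Fix $a\in J'$. By the choice of $\beta$, none of these curves is $\mathcal L_a$. Hence $E\cap\mathcal L_a$ is finite.

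We can therefore choose discs $\Delta\ni a$ and $\Delta'\ni c_a$ with disjoint closures such that
$$E\cap(\{a\}\times\overline{\Delta'})\subset\{y_a\},\qquad E\cap(\overline\Delta\times\partial\Delta')=\emptyset,\qquad \phi^\beta(\partial W_a)\cap(\overline\Delta\times\overline{\Delta'})=\emptyset .\tag{3.3}$$
Here products are regarded as sets of pairs, and $\Delta'$ is chosen first.

By Lemma 2.5(ii), the set $\phi_n\beta_n(\overline{W_a})$ lies in any given neighbourhood of $E$ for almost all $n$. So it misses $\overline\Delta\times\partial\Delta'$. Likewise $\phi_n\beta_n(\partial W_a)$ misses $\overline\Delta\times\overline{\Delta'}$. On the set
$$V_n=\{\zeta\in W_a:\phi_n\beta_n(\zeta)\in\Delta\times\Delta'\},$$
the member of the pair that lies in $\Delta$ is therefore a proper holomorphic map $V_n\to\Delta$. The set $V_n$ is nonempty. In the first case it contains the given point $\zeta_n$, and in the second it contains any fixed point $\zeta\ne\zeta_a$ close enough to $\zeta_a$.

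Apply Lemma 2.4 to the discs $\gamma_n(W)\subset\Delta$. For all but at most three $W$ we get right inverses for almost all $n$. Composing them with $\gamma_n$ gives $g_n$, and the other member of the pair gives $c_n$.

For any points $\xi_n\in W$, the limit of $\phi_n\beta_ng_n(\xi_n)$ lies in $E\cap(\{a\}\times\overline{\Delta'})$. By (3.3) it equals $y_a$. Thus $c_n(\xi_n)\to c_a$, and (3.2) forces $g_n(\xi_n)\to\zeta_a$. □

### 3.1. Superquadratic convergence when the zeros are bounded

The model below has two roots. One moves the iterate chaotically over the sphere. The other converges rapidly to the zeros, and it is the shorter one only close to them.

**Theorem 3.3.** *Let $d\ge2$ and $N_0\ge3$. There are an integer $N\ge N_0$ and a scheme such that, for every $p\in\mathcal B_d$:*

*(a) $T_p(z)-r=O(|z-r|^N)$ at each zero $r$ of $p$;*

*(b) for all $z_0$ in an open set of full measure, Algorithm 2 generates exactly one sequence, and this sequence converges to a zero of $p$.*

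*Proof.* Choose $C_0=C_0(d)\ge1$ so that (3.1) holds whenever $\Gamma$ consists of the $\mathbb Z[i]$-translates of $4d$ curves, each a $2$-bi-Lipschitz image of a circle of radius at most $1$. Take $\Lambda$ from Lemma 3.1. Fix $N\ge\max\{N_0,6\Lambda\}$ with $N\equiv1\pmod3$.

*Step 1: the first root.* Let $\wp$ be the Weierstrass function of $\mathbb Z[i]$, and put
$$\Theta(x)=3+M\bigl(\wp(x+\tfrac13)-\wp(\tfrac13)\bigr).$$
Since $\wp(Nx)$ is a rational function of $\wp(x)$ and $N/3\equiv1/3\pmod 1$, there is a rational map $L$ with $L(\Theta(x))=\Theta(Nx)$.

We have $\wp'(1/3)\ne0$. As $M\to\infty$, $\Theta(x/M)\to3+\wp'(1/3)x$ and $L(z)\to3+N(z-3)$ locally uniformly. Fix $M$ so large that:

- $\ell(z)=L(z)-z$ is holomorphic and satisfies $1\le|\ell|\le5N$ for $|z|\le2$;
- $\Theta$ has an inverse branch $\Theta_0^{-1}:\mathbb B(0,6N)\to\mathbb B(0,1/10)$ whose derivative is constant up to a relative error of $1/10$.

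*Step 2: the scheme.* Let $q_p$ be the polynomial of degree less than $Nd$ with
$$q_p(z)=\frac{r-z}{\ell(z)}+O\bigl((z-r)^N\bigr)\quad\text{at every zero }r\text{ of }p.$$
Its coefficients are symmetric rational functions of the zeros. Hence they are rational functions of $p$, regular on $\mathcal B_d$. For a small constant $\kappa>0$ put
$$\varepsilon_p=\kappa\,(\operatorname{disc}p)^{N^2+1},\qquad g_p=q_p+(p/\varepsilon_p)^N.$$
The scheme is
$$\bigl(h-\ell(z)\bigr)\bigl(h-\ell(z)g_p(z)\bigr)=0,$$
with denominators and common factors removed. Away from the poles of $L$, we have $T_p=L$ where $|g_p|>1$, and $T_p(z)=R_p(z):=z+\ell(z)g_p(z)$ where $|g_p|<1$.

*Step 3: the region $|g_p|<1$.* The constants in this step do not depend on $p\in\mathcal B_d$ or on $\kappa$. Put $\delta=|\operatorname{disc}p|$, which is bounded. The distances between the zeros and the numbers $|p'(r)|$ are at least a constant times $\delta$.

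The interpolation problem for $q_p$ has a confluent Vandermonde determinant, whose modulus is a constant times $\delta^{N^2/2}$. So the coefficients of $q_p$ are $O(\delta^{-N^2})$.

At a zero $r$ put $\tau=\varepsilon_p/p'(r)=O(\kappa\delta^{N^2})$ and $z=r+\tau\zeta$. For small $\kappa$ the discs $|\zeta|\le3$ are disjoint and lie in $|z|<3/2$. On them
$$p/\varepsilon_p=\zeta\,(1+O(\kappa)),\qquad q_p=O(\kappa),\qquad z-r+\ell q_p=O(\kappa|\zeta|^N).$$
The last two bounds use $q_p(r)=0$ and the interpolation condition. Consequently
$$g_p=\zeta^N+O(\kappa),\qquad R_p-r=\ell(r)\,\zeta^N(1+O(\kappa)).\tag{3.4}$$

Let $\kappa$ be small. For $|y|\le1$, Rouché's theorem gives $N$ solutions of $g_p=y$ in each disc $|\zeta|<2$. Since $\deg g_p=Nd$, there are no others. So $\{|g_p|<1\}$ consists of one domain $U_r$ about each zero. Near $|\zeta|=1$ a branch of $g_p^{1/N}$ is close to the identity. Hence $\partial U_r$ is $C^1$-close to the unit circle in the coordinate $\zeta$.

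Let $K_r\subset U_r$ be the disc $|\ell(r)||\zeta|^{N-1}<|\tau|/2$. By (3.4) and Cauchy's estimate,
$$|R_p(z)-r|\le\tfrac34|z-r|\ \text{ on }K_r,\qquad |R_p'|\ge N/3\ \text{ on }U_r\setminus K_r.$$
Thus every orbit that enters $K_r$ converges to $r$. Assertion (a) follows from (3.4).

*Step 4: almost every orbit enters some $K_r$.* Put
$$\Gamma=\Theta^{-1}\Bigl(\bigcup_r(\partial U_r\cup\partial K_r)\Bigr),\qquad\mathcal K=\Theta^{-1}\Bigl(\bigcup_rK_r\Bigr).$$
The inverse branches of $\Theta$ differ by lattice translations and by the isometry $x\mapsto-x-2/3$. So $\Gamma$ satisfies (3.1).

Off $\Gamma\cup\mathcal K$, define $S=\Theta_0^{-1}\circ R_p\circ\Theta$ over the sets $U_r$, and $S(x)=Nx$ elsewhere. This is possible because $R_p(U_r)\subset\mathbb B(0,6N)$. We have $|S'|\ge N/6\ge\Lambda$. Whether the orbit of $x$ reaches $\mathcal K$ depends only on $\Theta(x)$, so Lemma 3.1 applies.

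Apart from the countably many orbits that meet $\infty$, the map $\Theta$ carries orbits of $S$ to orbits of $T_p$. Hence almost every $z_0$ reaches some $K_r$ without meeting a tie or a pole of $L$. This is an open condition, which proves (b). □

Every polynomial with simple zeros is brought into $\mathcal B_d$ by one initial rescaling. That rescaling uses the moduli of the coefficients. We now show that in high degree no choice of a locally contracting model can replace it.

### 3.2. Failure of convergence when the zeros are unrestricted

Let $d\ge2304=3\cdot768$, and fix a locally contracting scheme. Since $A,B,C$ are coprime, there is a nonempty Zariski open set $\mathcal P^0\subset\mathcal P_d$ on which they have no common zero in $z$. For $p\in\mathcal P^0$ put
$$\phi_p(z)=\{z+h_1,z+h_2\}\in\mathbb P,$$
where $h_1,h_2$ are the roots of the model. Every sequence of such maps has the form considered in Section 2.

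We shrink $\mathcal U$ so that each $p\in\mathcal U$ lies in $\mathcal P^0$, has simple zeros, and has a point $z$ that is not a tie.

The size of $d$ lets us prescribe $\phi_p$ at many points, but only approximately. An approximate cycle need not lie near a true one. We shall therefore first construct true cycles that are strongly *repelling*, and then obtain attracting ones by an algebraic argument.

**Lemma 3.4.** *There are a countable algebraically closed field $K\subset\mathbb C$, a number $e\in\{1,2\}$, and irreducible varieties $\mathcal V\subset\mathcal P_d$ and $\Sigma\subset\mathbb C\times\mathbb P$ with the following properties.*

*(a) The scheme, $\mathcal P^0$, $\mathcal V$ and $\Sigma$ are defined over $K$. Moreover $\dim\mathcal V>0$, $\mathcal V\cap\mathcal U\neq\emptyset$ and $\dim\Sigma=1+e$.*

*(b) The tuples $\bigl(z_j,\phi_p(z_j)\bigr)_{j\le768}$, with $p\in\mathcal V\cap\mathcal P^0$ and $z_j\in\mathbb C$, form a dense subset of $\Sigma^{768}$.*

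*Proof.* Let $k$ be a countable algebraically closed field over which the scheme and $\mathcal P^0$ are defined. Choose $p_0\in\mathcal U$ generic in $\mathcal P_d$ over $k$, and choose $t_1,t_2,\dots$ algebraically independent over $k(p_0)$. Put $y_j=\phi_{p_0}(t_j)$.

Let $e_j$ be the transcendence degree of $y_j$ over $k(t_1,\dots,t_j,y_1,\dots,y_{j-1})$. It does not change when the remaining $t_i$ are adjoined. Since the $t_i$ can be permuted, $2\ge e_1\ge e_2\ge\cdots$.

The pairs $(t_j,y_j)$ determine the rational map $\phi_{p_0}$ by interpolation. By Definition 2.2, the relation $z\in\phi_{p_0}(z)$ holds at the zeros of $p_0$ but not identically, so it holds at only finitely many points. Thus $p_0$ is algebraic over the field generated over $k$ by all the $t_j$ and $y_j$. It follows that $\sum_je_j=d$.

If $e_{768}=2$, put $e=2$ and $m=0$. Otherwise let $m<768$ be the number of terms equal to $2$. They are followed by $d-2m\ge768$ terms equal to $1$, and we put $e=1$.

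Let $K$ be the algebraic closure of $k(t_1,y_1,\dots,t_m,y_m)$. Let $\mathcal V$ be the locus of $p_0$ over $K$, which has dimension $d-2m$. Let $\Sigma$ be the Zariski closure of the set of points $(z,\phi_p(z))$ with $p\in\mathcal V\cap\mathcal P^0$.

For $j>m$ the point $(t_j,y_j)$ is generic in $\Sigma$, so $\dim\Sigma=1+e$. The first $768$ of these points together have transcendence degree $768(1+e)$ over $K$. They therefore form a generic point of $\Sigma^{768}$, and (b) follows. □

For $w\ne z$ put
$$\mathcal R(z,w)=\Bigl\{\rho\in\mathbb C:\ \bigl(z,\{w,\ z+(w-z)/\rho\}\bigr)\in\Sigma\Bigr\},$$
where $\rho=0$ gives the point $\infty$. The number $\rho$ is the ratio of the two steps. The step from $z$ to $w$ is the strictly shorter one exactly when $|\rho|<1$.

If $e=2$, then $\mathcal R(z,w)=\mathbb C$. If $e=1$, the two steps are linked, and we need a triangle whose three sides can all be selected. Indices $i$ are taken modulo $3$.

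**Lemma 3.5.** *If $e=1$, there are disjoint discs $O_1,O_2,O_3$ such that, for all $(z,w)\in O_i\times O_{i+1}$, the set $\mathcal R(z,w)$ is finite and contains a number of modulus less than $1$.*

*Proof.* Since $\Sigma$ is a hypersurface, $\mathcal R(z,z+h)$ is the zero set in $\rho$ of a nonzero squarefree polynomial $H(z,h,\rho)$.

Since $\dim\mathcal V>0$, the zeros of the polynomials in $\mathcal V\cap\mathcal U$ cover a disc $\Delta$. Shrink $\Delta$ and choose $\epsilon>0$ so that the leading coefficient and the discriminant of $H$ in $\rho$ do not vanish for $z\in\Delta$ and $0<|h|<\epsilon$. There the finitely many roots $\rho(z,h)$ are convergent Puiseux series in $h$, with coefficients holomorphic in $z$.

No root is a constant of modulus $1$. Otherwise all points of $\Sigma$ would be ties, contrary to the choice of $\mathcal U$. After shrinking $\Delta$ again, each root behaves in one of two ways:

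- $|\rho|-1$ has a fixed nonzero sign for all small $h$; or
- $\log|\rho|=\operatorname{Re}(c(z)h^\sigma)+o(|h|^\sigma)$, where $\sigma>0$ and $c$ has no zeros.

Fix $r\in\Delta$. Every direction $\omega$, apart from finitely many, lies inside a small sector on which each $|\rho|-1$ has a fixed nonzero sign for $z$ near $r$. Call such a direction *allowed* if one of these signs is negative.

Let $p\in\mathcal V\cap\mathcal U$ vanish at $r$, and let $h(z)$ be a least-norm step. Its ratio to the other step has modulus at most $1$. As $z\to r$, the algebraic function $h(z)/(z-r)$ has at most two cluster values $\mu$, and $|1+\mu|\le\theta<1$.

Let $z\to r$ along a ray of direction $\omega$. For all but finitely many $\omega$, we find that the direction of some $\mu\omega$ is allowed. It makes an angle of at most $\arcsin\theta$ with $-\omega$. So the allowed directions lie in no closed half-plane bounded by a line through $0$.

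By Carathéodory's theorem there are nonzero $h_1,h_2,h_3$ with allowed directions and sum $0$. If only two vectors are needed, we halve one of them. For small $t>0$, small discs about $r$, $r+th_1$ and $r+th_1+th_2$ have the required property. □

**Theorem 3.6.** *Let $d\ge2304$. For every locally contracting scheme there is a nonempty open set of $p\in\mathcal P_d$ for which $T_p$ has an attracting cycle of period three, with no tie on the cycle.*

*Proof.* *Step 1: prescribing values.* If $e=1$, take the discs $O_i$ of Lemma 3.5. If $e=2$, take any three disjoint discs. Choose sets $J_i\subset O_i$ of $16$ points each, so that all $48$ points are algebraically independent over $K$.

For each of the $768$ pairs $(a,a')\in J_i\times J_{i+1}$ we choose a point $b_{aa'}$.

- If $e=2$, we choose the $b_{aa'}\in\mathbb C$ so that they and the $48$ points are all algebraically independent over $K$.
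- If $e=1$, we put $b_{aa'}=a+(a'-a)/\rho$, where $\rho\in\mathcal R(a,a')$ and $|\rho|<1$.

In both cases $(a,\{a',b_{aa'}\})\in\Sigma$ and $b_{aa'}\notin\{a,a'\}$.

Put $\alpha^a_n(\zeta)=a+\zeta/n$. The projection $\Sigma\to\mathbb C$ is open, so $\Sigma$ has points over $\alpha_n^a(a')$ that tend to $(a,\{a',b_{aa'}\})$. By Lemma 3.4(b) we can approximate all $768$ of them at once, to within $n^{-2}$. This gives $p_n\in\mathcal V\cap\mathcal P^0$ such that $\phi_n=\phi_{p_n}$ satisfies the hypothesis of Lemma 3.2 for each $a\in J_i$, with $\alpha=\alpha^a$ and $J=J_{i+1}$.

The lemma provides frames $\beta^a$, sets $J'_a\subset J_{i+1}$, and points $c_{aa'}$ and discs $W_{aa'}$ for $a'\in J'_a$.

If $e=1$, then $c_{aa'}=b_{aa'}$. Indeed, the image of $\phi^{\beta^a}$ lies in the fibre of $\Sigma$ over $a$. This fibre contains no line $\mathcal L_c$ with $c\in J_{i+1}$, because $\mathcal R(a,c)$ is finite.

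*Step 2: choosing a triangle.* For $a'\in J'_a$, apply Lemma 3.2(b) with $\gamma=\beta^{a'}$ and the discs $W_{a'a''}$, $a''\in J'_{a'}$. At most three points $a''$ are exceptional for the pair $(a,a')$.

Consider the $16^3$ triples $(a_1,a_2,a_3)\in J_1\times J_2\times J_3$. For each $i$, at most $2\cdot16^2$ of them have $a_{i+1}\notin J'_{a_i}$. At most $3\cdot16^2$ have $a_{i+2}$ exceptional for $(a_i,a_{i+1})$. Since $3(2+3)<16$, some triple has none of these defects. Fix it, and write
$$W_i=W_{a_ia_{i+1}},\qquad c_i=c_{a_ia_{i+1}}.$$

*Step 3: repelling cycles.* For almost all $n$ we have maps $g^i_n:W_{i+1}\to W_i$ that tend uniformly to the centre of $W_i$. By Rouché's theorem and Cauchy's estimate, $g_n^1g_n^2g_n^3$ has a fixed point at which its derivative tends to $0$.

In the coordinates given by the frames, $g_n^i$ is an inverse branch of $\phi_n$. We thus obtain points $z_{in}\to a_i$ with
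$$\phi_n(z_{in})=\{z_{i+1,n},c_{in}\},\qquad c_{in}\to c_i.$$
Each $z_{i+1,n}$ comes from a simple root of the model, so it lies on a holomorphic branch. The product $\lambda_n$ of the derivatives of the three branches tends to $\infty$.

Put $\rho_{in}=(z_{i+1,n}-z_{in})/(c_{in}-z_{in})$. The points
$$u_n=(z_{1n},z_{2n},z_{3n},\rho_{1n},\rho_{2n},\rho_{3n})$$
tend to some $u^*\in\mathbb C^6$. We claim that $u^*$ has transcendence degree at least $3e$ over $K$.

For $e=1$ this holds because the $a_i$ are algebraically independent. For $e=2$, Lemma 3.2(a) shows that $c_i$ is either $b_{a_ia_{i+1}}$ or a point of $J_{i+1}\setminus\{a_{i+1}\}$. So $a_1,a_2,a_3,c_1,c_2,c_3$ are six distinct members of an algebraically independent set, and the claim follows.

*Step 4: attracting cycles.* Let $Z\subset\mathbb C^7$ consist of the points $(z_1,z_2,z_3,\rho_1,\rho_2,\rho_3,\lambda)$ with distinct $z_i$ and with $\rho_i\ne1$ for which some $p\in\mathcal V\cap\mathcal P^0$ satisfies
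$$\phi_p(z_i)=\{z_{i+1},\ z_i+(z_{i+1}-z_i)/\rho_i\}\qquad(i=1,2,3),$$
and $\lambda$ is the product of the derivatives of the branches $z_i\mapsto z_{i+1}$. If $e=1$, we also require each $\mathcal R(z_i,z_{i+1})$ to be finite.

The set $Z$ is constructible and defined over $K$. Its projection to $\mathbb C^6$ has dimension at most $3e$.

Some irreducible component $Z_1$ of the Zariski closure of $Z$ contains $(u_n,\lambda_n)$ for almost all $n$. Let $Y$ be the closure of its projection to $\mathbb C^6$. Then $Y$ is irreducible, is defined over $K$, contains $u^*$ and has dimension at most $3e$. Hence $u^*$ is generic in $Y$.

Suppose $Z_1\ne Y\times\mathbb C$. Then some polynomial $\sum_{j\le s}f_j(u)\lambda^j$ over $K$ vanishes on $Z_1$, while $f_s$ does not vanish identically on $Y$. By genericity $f_s(u^*)\ne0$. This contradicts $u_n\to u^*$ and $\lambda_n\to\infty$.

Therefore $Z$ contains a dense subset of $Y\times\mathbb C$. Moreover, $Y$ has a point with all $|\rho_i|<1$. If $e=2$ this holds because $Y=\mathbb C^6$, and if $e=1$ the point $u^*$ is one.

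So $Z$ has a point with all $|\rho_i|<1$ and $|\lambda|<1$. For the corresponding $p$, the points $z_1,z_2,z_3$ form an attracting cycle of $T_p$ without ties. By the implicit function theorem, such a cycle persists for all nearby $p\in\mathcal P_d$. □

**Corollary 3.7.** *Let $d\ge2304$ and $\eta\ge1$. Use a locally contracting scheme, and allow any step $h_k\in\mathcal D_p(z_k)$ with $|h_k|\le\eta\operatorname{dist}(0,\mathcal D_p(z_k))$. Then there is a nonempty open set of pairs $(p,z_0)$ for which some generated sequence diverges. For $\eta=1$ it is the only generated sequence.*

*Proof.* Start near the cycle of Theorem 3.6 and take least-norm steps. The resulting sequence has three distinct cluster points. □

## 4. Conclusion

We have examined how far the least-norm rule of the modified superquadratic method can be taken beyond local convergence, for complex polynomial equations in one variable.

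- If the zeros are simple and lie in the closed unit disc, then in every degree one quadratic model converges from almost every starting point, with local order as high as we wish. This is an existence result for $\eta=1$. The model is not the Taylor model, and no bound on the number of iterations is claimed.
- If the zeros are unrestricted and $d\ge2304$, no locally contracting quadratic model is generally convergent, whatever the degrees of $A$, $B$ and $C$. For $A=0$ this gives McMullen's conclusion for such methods, with a cycle of period three and without Thurston's rigidity theorem.

The number $2304$ comes from the count in Theorem 3.6 and has not been optimized. For unrestricted zeros, the degrees $4\le d<2304$ remain open, as does the case of schemes that are not locally contracting.
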